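# Memorizing a Single Fact with an Attention-only Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-layer attention-only Transformer can memorize many facts per head, provided its predictions on the other contexts are left uncontrolled. We ask what it costs to memorize one fact and leave the other predictions unchanged. For a typical context of length $k$, the answer has a sharp threshold. If errors larger than a quarter of the signal are tolerated, two heads suffice. At any smaller constant error, $\Omega(\sqrt k/\log k)$ heads are necessary, whatever the width and the weights, and $O(\sqrt k)$ heads suffice. For error $\varepsilon\le 1/5$, the optimal total size of the values is $\exp\Theta(\min\{k,\sqrt{k\log(1/\varepsilon)}\})$, however many heads are allowed. The cause is that token and position embeddings are added. With joint embeddings, one head does the job. So does one ordinary head followed by a single neuron.

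## 1 Introduction

Work on model editing locates facts in the MLPs of a Transformer, and judges an edit both by the fact it stores and by the predictions it leaves alone [13]. Capacity theorems for attention address only the first requirement. Dana [4] and Dana, Pydi and Chevaleyre [5] fit an Attention-only Transformer (AoT) to the most likely contexts, with about $d$ contexts per head in dimension $d$. The remaining contexts contribute an error term, whose constant comes from inverting the attention matrix.

How expensive is it to control these remaining contexts? We study the smallest case: one context $w$ should raise the log-odds of one token, and no other context should. This table has rank one and a single non-zero entry.

One might expect a single head to suffice. It would attend to any position where the input differs from $w$, and fire when there is none. But with additive embeddings, a head ranks the tokens in the same order at every position. It cannot look for $b$ in place of $a$ at one position and for $a$ in place of $b$ at another. We show that parallel heads overcome this only at a high price.

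For a typical context of length $k$, we prove:

- A threshold at error $1/4$, where the number of heads jumps from at most two to $\sqrt k$, up to a logarithm. The lower bound allows arbitrary real weights and arbitrary dimension (Theorem 1).
- Matching exponential bounds on the size of the values. With polynomial dimension and weights, one fact takes $e^{\Omega(\sqrt k)}$ heads (Theorem 2).
- A linear number of heads when the error tends to zero and the values stay bounded. For contexts written with two tokens, we find this number exactly (Theorem 3).

## 2 Related work

**Memorization in attention:** The capacity bounds of Mahdavi, Liao and Thrampoulidis [11] and of [4, 5] count the examples that a layer can interpolate. The draft [4] also suggests that attention and MLPs are equally efficient at storing distributions. Our results show that no such equivalence holds distribution by distribution.

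**Head complexity:** Lower bounds for parity at unbounded precision are due to Kozachinskiy, Steifer and Wałęga [9], Hsu [7], Hsu and Xu [8], and Rajaraman, Sundaram and Tesfaye [16]. As in these works, we write each head as a ratio of polynomials. Their bounds concern the sign of the output, and the sign is easy in our problem. Indeed, on binary inputs one head computes every linear threshold function (Viswanathan et al. [17]). Opazo [15] also clears denominators on a cube of token replacements, to bound the feature rank of kernel attention. Amsel, Yehudai and Bruna [1] prove head lower bounds under a rank constraint, which we do not impose.

**Additive and joint embeddings:** The closest work is [16]. It observes that monotone conjunctions are what one additive head detects sharply, and it combines heads by multilinear expansions and by partial fractions. Our constructions build on these ideas. It also simulates the decisions of $H$ joint heads with $O(k^H)$ additive heads. Its lower bounds hold for joint embeddings as well, so they cannot detect the cost of additivity. We know of no earlier lower bound separating the two models by an unbounded number of heads.

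**Approximate degree:** We use the approximate degree of OR [2, 14] and its dual polynomials (see [3]). These do not apply directly, since a head is a rational function and OR is approximated arbitrarily well by rational functions of degree one. The main new step is Lemma 1, which limits the cancellation between heads of opposite monotonicity.

## 3 Storing one fact

### 3.1 Formalism

A context is a sequence $t\in[N]^k$, embedded as $x_i=e(t_i)+pos_i\in\mathbb R^d$. An AoT with $H$ heads outputs the logits

$$T(t)=W_U\Big(x_k+\sum_{h=1}^H W_{OV}^h\sum_{i=1}^k \operatorname{softmax}\big(x_k^TW_{QK}^hx_j,\ j=1:k\big)_i\;x_i\Big).$$

Fix two output tokens $o\neq o'$, and let $f(t)=T(t)_o-T(t)_{o'}$ be their log-odds. Then

$$f(t)=f_0(t_k)+\sum_{h=1}^HF_h(t),\qquad F_h(t)=\frac{\sum_i e^{\alpha_h(t_i)+\theta_h(i)}\,v_h(i,t_i)}{\sum_i e^{\alpha_h(t_i)+\theta_h(i)}}. \tag{1}$$

The token scores $\alpha_h$ and position scores $\theta_h$ may depend on $t_k$. The value $v_h(i,a)$ is the difference between coordinates $o$ and $o'$ of $W_UW^h_{OV}(e(a)+pos_i)$. The *value norm* is

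$$\|T\|=\sum_{h=1}^H\max_{i,a}|v_h(i,a)|.$$

It places no constraint on the matrices $W_{QK}^h$.

**Definition 1.** The AoT $T$ *stores $w\in[N]^k$ with leak $\varepsilon$* if $|f(t)-\mathbb 1[t=w]|\le\varepsilon$ for every $t\in[N]^k$. Among such AoTs, of any dimension, $\mathsf H(w,\varepsilon)$ is the least number of heads and $\mathsf W(w,\varepsilon)$ is the infimum of $\|T\|$.

**Notations:** We assume that $w_1,\dots,w_{k-1}$ are not all equal. Among these tokens, let $n$ be the number of occurrences of the second most frequent one. Let $m$ be the number of positions $i<k$ that do not carry the most frequent one. Then $n\le m\le(N-1)n$. If the tokens of $w$ are independent draws from a fixed non-degenerate law, then $n$ and $m$ are $\Theta(k)$ with high probability. The letters $c,C$ denote positive constants, which are absolute unless they have a subscript.

### 3.2 Architectures for which one fact is cheap

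**Proposition 1.** *Every $w$ can be stored:*

1. *with arbitrarily small leak by one head of value norm $1$, if $x_i$ may be any function of $(t_i,i)$;*
2. *with zero leak by one additive head followed by one ReLU neuron, with weights $O(kN)$;*
3. *with arbitrarily small leak by two attention-only layers with one head each and additive embeddings.*

A construction similar to the second, for binary motifs, appears in [10].

## 4 The cost of one fact in one layer

The lower bounds of Theorems 1 and 2 use the following family of contexts. Let $a,b$ be the two most frequent tokens of $w_{1:k-1}$, and choose $n$ occurrences of each. Let $\xi\in\{0,1\}^n$ record which of the chosen $a$'s are replaced by $b$. Let $\eta\in\{0,1\}^n$ record which of the chosen $b$'s are replaced by $a$. We call this family the *test cube*. Its origin is $w$.

On the test cube, (1) gives $F_h=A_h/D_h$, where $A_h$ and $D_h>0$ are affine in $(\xi,\eta)$. A head is of the *first type* if $\alpha_h(b)\le\alpha_h(a)$. Then $D_h$ is non-increasing in $\xi$ and non-decreasing in $\eta$. The other heads are of the *second type*, and have the opposite monotonicity.

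### 4.1 Number of heads

**Theorem 1.** *If $\varepsilon>1/4$, then $\mathsf H(w,\varepsilon)\le2$. If $0<\varepsilon<1/4$ and $n\ge2$, then*

$$c_\varepsilon\frac{\sqrt n}{\log n}\ \le\ \mathsf H(w,\varepsilon)\ \le\ C_\varepsilon\sqrt m .$$

A head of the first type can react sharply to $\eta$ near the origin, but only smoothly to $\xi$. The difficulty is that its values may be enormous and cancel against those of other heads. The next lemma shows that, after discarding some variables, such cancellation is confined to low-degree polynomials.

**Lemma 1** (Separation of heads). *Let $H\geq 1$ and $n\ge16H^2$. Let $A_h,D_h$, for $h\le H$, be affine functions on $\mathbb R^n$ such that, on $\{0,1\}^n$,*

$$D_h>0\quad\text{and}\quad\Big|\sum_hA_h/D_h\Big|\le1.$$

*Suppose that $D_h$ is non-increasing in every variable for $h\in\mathcal D$, and non-decreasing in every variable for $h\notin\mathcal D$. Put $F=\sum_{h\in\mathcal D}A_h/D_h$.*

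*Then there is a set $J\subseteq[n]$ with $|J|\ge n/4$, depending only on $\mathcal D$ and on the linear parts of the $A_h$ and $D_h$, with the following property. For every $K\ge2H$, the degree-$K$ Taylor polynomial of $F$ at $0$ approximates $F$ within $n^{6H}(2/3)^K$ on $\{0,1\}^J$.*

Here and below, coordinates outside $J$ are set to zero.

**Remarks:** Theorem 1 applies to editing. Suppose we add or retrain $H$ heads of any AoT, so that the log-odds rise by $\lambda$ at $w$ and move by at most $\lambda/5$ elsewhere. The change, divided by $\lambda$, is a sum of at most $2H$ heads that stores $w$ with leak $1/5$. Such an edit must therefore touch $\Omega(\sqrt n/\log n)$ heads.

### 4.2 Size of the values

**Theorem 2.** *For $0<\varepsilon\le1/5$ and $L=\log(1/\varepsilon)$,*

$$c\exp\big(c\min\{n,\sqrt{nL}\}\big)\ \le\ \mathsf W(w,\varepsilon)\ \le\ \exp\big(C\min\{m,\sqrt{mL}\}\big).$$

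*The upper bound is achieved with $O(\min\{m,\sqrt{mL}\})$ heads.*

The obstruction persists on average. As in [4], write $d_{KL}(\pi,T)$ for the divergence between $\pi(\cdot|t)$ and $\operatorname{softmax}T(t)$, averaged over the prior on $t$.

**Corollary 1.** *Let $n\ge2$ and $\pi(\cdot|t)=\operatorname{softmax}(\mathbb 1[t=w]\operatorname{onehot}(o))$. There is a law $\nu$ on contexts such that, for every $\gamma\in(0,1)$ and the prior $(1-\gamma)\delta_w+\gamma\nu$, every AoT with $\|T\|\le ce^{c\sqrt n}$ satisfies*

$$d_{KL}(\pi,T)\ge c\gamma/N.$$

**Remarks:** A rank-one logit map has zero divergence here. The model that ignores its input and always predicts $\pi(\cdot|w)$ has divergence at most $\gamma/N$. So an AoT of moderate norm improves on that model by at most a constant factor, however many heads it has. In particular, adding heads of moderate total norm cannot remove the error term of [4, Theorem 1], which is linear in the mass of the rare contexts.

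### 4.3 Vanishing leak

When the leak tends to zero, no token needs to be repeated for the fact to be expensive. Let $\mathsf W_0(w)=\lim_{\varepsilon\to0}\mathsf W(w,\varepsilon)$. Let $\mathsf H_0(w)$ be the least $H$ for which a sequence of $H$-head AoTs of bounded value norm stores $w$ with leak tending to zero. The bound on the norm may depend on $w$ in any way.

**Theorem 3.** *Let $\mu=\min\{m,\lfloor(k-1)/2\rfloor\}$, so that $m/2\le\mu\le m$. Then*

$$\mu\le\mathsf H_0(w)\le m+1,\qquad \frac{2^\mu}{8\mu+3}\le\mathsf W_0(w)\le2^m.$$

*If $w_{1:k-1}$ contains exactly two distinct tokens, then $\mathsf H_0(w)=n$ and $\mathsf W_0(w)=2^{n-O(\log (n+1))}$.*

**Remarks:** A binary fact thus costs exactly one head for each occurrence of its rarer symbol. Up to a linear factor overall, each occurrence also doubles the value norm.

## 5 Conclusion

One layer of attention interpolates many facts cheaply, yet isolating a single fact requires many heads and exponentially large values. One neuron placed after the attention removes this cost, which gives a representational reason to store editable facts in MLPs.

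Our lower bounds use only the form (1), so they also cover additive relative-position biases. They do not cover rotary encodings or a normalization before the attention, both of which couple tokens to positions. We leave open the logarithmic gap in Theorem 1, and whether the linear head bound of Theorem 3 holds for unbounded values.

## A Proofs of the upper bounds

We first state the published results that we use. Let $\deg(M,\delta)$ be the least degree of a real polynomial $p$ with $|p(0)-1|\le\delta$ and $|p(j)|\le\delta$ for $j=1,\dots,M$. By symmetrization [12], this is the $\delta$-approximate degree of OR on $M$ bits. It is $\Theta_\delta(\sqrt M)$ for each fixed $\delta\in(0,1/2)$ [14]. Uniformly in $0<\delta\le1/3$, we have [2]

$$\deg(M,\delta)=\Theta\big(\min\{M,\sqrt{M\log(1/\delta)}\}\big). \tag{2}$$

Fix a bijection $\rho:[N]\to[N]$, which ranks the tokens. The token embedding of $a$ has the two coordinates $\rho(a)$ and $\mathbb 1[a\ne w_k]$. Positions are one-hot in $k$ further coordinates, and a separate coordinate receives the output. Since the query contains the constant coordinate of position $k$, a head can realize any scores

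$$\lambda\rho(t_i)+\theta(i)+\mathbb 1[t_k\ne w_k]\,\theta'(i)$$

and any values $\lambda'\rho(t_i)+v(i)$.

*Proof of Proposition 1.* For (1), use the scores $\Lambda\mathbb 1[t_i\ne w_i]+\frac\Lambda2\mathbb 1[i=k]$ and the values $\mathbb 1[i=k,\ t_i=w_k]$, and let $\Lambda\to\infty$.

For (2), put $u_i=\rho(t_i)-\rho(w_i)$. Use the scores $u_i$ and the values $1-u_i-k\mathbb 1[i=k]$. The output $F$ is always at most $N$. If $t_k=w_k$, then

$$F(t)=-\frac{\sum_{i<k}\big(1-e^{u_i}(1-u_i)\big)}{\sum_{i\le k}e^{u_i}}.$$

For a non-zero integer $u$, we have $1-e^u(1-u)\ge\frac14\max(1,e^u)$. Hence $F(w)=0$, and $F(t)\le-1/(4k)$ for every other $t$ with $t_k=w_k$. The quantity

$$z=1+4kF-5kN\,\mathbb 1[t_k\ne w_k]$$

equals $1$ at $w$ and is non-positive elsewhere. So $\operatorname{ReLU}(z)=\mathbb 1[t=w]$.

For (3), note that $z-\frac12$ is a linear function of the last residual stream. Use a second layer with scores $\Lambda(z-\frac12)\mathbb 1[i=k]$ and values $\mathbb 1[i=k]$, written to a new coordinate, and let $\Lambda\to\infty$. □

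**Lemma 2** (Counting head). *Partition $[k-1]$ into $\mathcal G\ne\emptyset$ and $\mathcal C$, and choose thresholds $\tau_i\in\{0,\dots,N\}$. Let*

$$E=\{t:\ t_k=w_k,\ \rho(t_i)\le\tau_i\text{ for all }i<k\},\qquad \kappa(t)=\#\{i\in\mathcal C:\rho(t_i)=\tau_i\}.$$

*For each $\beta>0$, the function $\mathbb 1_E\cdot\beta/(\beta+\kappa)$ is a limit of heads with values in $\{0,1\}$. In particular, taking $\mathcal C=\emptyset$, so is $\mathbb 1_E$.*

*Proof.* Use the values $\mathbb 1[i=k]$ and the scores

$$\begin{cases}\Lambda(\rho(t_i)-\tau_i)& i\in\mathcal C,\\ \Lambda\big(\rho(t_i)-\tau_i-\frac12+3N\,\mathbb 1[t_k\ne w_k]\big)& i\in\mathcal G,\\ \Lambda(\rho(t_k)-\rho(w_k))+\log\beta& i=k,\end{cases}$$

and let $\Lambda\to\infty$. If $t_k\ne w_k$, all attention goes to $\mathcal G$. If $t_k=w_k$ and $t\notin E$, it goes to positions that exceed their thresholds. If $t\in E$, position $k$ has unnormalized weight $\beta$, exactly $\kappa(t)$ positions of $\mathcal C$ have weight $1$, and the other weights vanish. □

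*Proof of the upper bounds in Theorems 1 and 2.* Take $\tau_i=\rho(w_i)$, and let $E'$ be the analogue of $E$ for the reversed ranking. Then $E\cap E'=\{w\}$, so $\frac12(\mathbb 1_E+\mathbb 1_{E'})-\frac14$ has leak $1/4$. The constant can be added to the values of one head. Thus two heads suffice for every $\varepsilon>1/4$.

Now let $\varepsilon<1/4$. Give rank $1$ to the most frequent token, let $\mathcal G$ be its positions, and keep $\tau_i=\rho(w_i)$. Then $|\mathcal C|=m$. On $E$, the ratio $x=\kappa/m$ equals $1$ only at $w$.

Let $K=\deg(m,\varepsilon/2)$, so that $1\le K\le m$. Choose $p$ of degree $K$ with $|p(1)-1|\le\varepsilon/2$ and $|p(j/m)|\le\varepsilon/2$ for $0\le j<m$. Put $\beta_j=1+j/(2K)$ and

$$r(x)=p(x)\,x^K\prod_{j=1}^{2K}\frac{\beta_j+1}{\beta_j+x}=r_0+\sum_{j=1}^{2K}r_j\frac{\beta_j}{\beta_j+x},$$

where the second expression is the partial fraction expansion. The factor multiplying $p$ equals $1$ at $x=1$. On $[0,1]$ it lies between $0$ and $(4x/(1+x)^2)^K\le1$. So $\mathbb 1_E\,r(\kappa/m)$ has leak at most $\varepsilon/2$. By Lemma 2, with $\beta=m\beta_j$, it is a limit of AoTs with $2K+1$ heads and value norm $\sum_j|r_j|$.

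To bound this norm, interpolate $p$ at $K+1$ grid points with spacing $\lfloor m/K\rfloor/m\ge1/(2K)$. Lagrange's formula gives $|p|\le2(12K)^K/K!=e^{O(K)}$ on $[-2,1]$. Moreover,

$$\prod_{i\ne j}|\beta_i-\beta_j|=\frac{(j-1)!\,(2K-j)!}{(2K)^{2K-1}}\ge e^{-O(K)}.$$

Taking residues gives $|r_j|\le e^{O(K)}$ for $j\ge1$. The same holds for $r_0=-\sum_{j\ge1}r_j$. We conclude by (2). □

*Proof of the upper bounds in Theorem 3.* Keep the same $E$ and $\kappa$, and take

$$r(x)\propto\prod_{j=0}^{m-1}(x-j/m)\Big/\prod_{j=1}^m(j+x),\qquad r(1)=1.$$

Then $\mathbb 1_E\,r(\kappa/m)=\mathbb 1[t=w]$, and partial fractions give $m+1$ heads with fixed values.

If only two tokens occur, give rank $N$ to the rarer one. No position of $\mathcal C$ can then exceed its threshold. In the limit, a counting head attends only to $\mathcal C\cup\{k\}$ on $E$, and only to $\mathcal G$ off $E$. Adding $r_0$ to its values on $\mathcal C\cup\{k\}$ supplies the term $r_0\mathbb 1_E$, so $m=n$ heads suffice.

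Finally, on $\mathcal G$ the condition $t_i=w_i$ is $\rho(t_i)\le1$. On $\mathcal C$, write

$$\mathbb 1[t_i=w_i]=\mathbb 1[\rho(t_i)\le\rho(w_i)]-\mathbb 1[\rho(t_i)\le\rho(w_i)-1].$$

Expanding the product expresses $\mathbb 1[t=w]$ as a signed sum of $2^m$ indicators of the form $\mathbb 1_E$. Hence $\mathsf W_0(w)\le2^m$. □

## B Proof of the lower bound on the number of heads

We first show that, for a polynomial in few linear forms, most Boolean variables can be treated as continuous.

**Lemma 3.** *Let $v_i\in\mathbb R^r$ for $i$ in a finite set $I$, and let $H\ge1$. There is $B\subseteq I$ with $|B|\le rH$ such that the following holds. If $p(x)=g(\sum_ix_iv_i)$ for a polynomial $g$ of degree at most $H$, then*

$$|\partial_{i_1}\cdots\partial_{i_l}p(0)|\le(4r)^H\max_{z\in\{0,1\}^B}|p(z)|$$

*for all $l\ge0$ and all $i_1,\dots,i_l\in I\setminus B$, with repetitions allowed.*

*Proof.* Put $I_0=I_1=I$. For $j=1,\dots,H$, let $B_j\subseteq I_j$ index a basis of $\operatorname{span}\{v_i:i\in I_j\}$ of maximal volume, and put $I_{j+1}=I_j\setminus B_j$. By Cramer's rule, each $v_i$ with $i\in I_j$ is a combination of this basis with coefficients in $[-1,1]$. Let $B=B_1\cup\dots\cup B_H$.

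We prove the following by induction on $j$. If $\deg g\le j$ and $|p|\le M$ on $\{0,1\}^{B_1\cup\dots\cup B_j}$, then all derivatives of $p$ at $0$ in the variables of $I_j$ are bounded by $(4r)^jM$. This is clear for $j=0$, and for derivatives of order zero.

For $b\in B_j$, let $\Delta_bp(x)=p(x+\mathbb 1_{\{b\}})-p(x)$. This polynomial has the same form with degree at most $j-1$, and is bounded by $2M$ on $\{0,1\}^{B_1\cup\dots\cup B_{j-1}}$. On polynomials, $\Delta_b=e^{\partial_b}-1$. Therefore

$$\partial_bp=\sum_{l\ge0}\omega_l\,\partial_b^{\,l}\Delta_bp,\qquad\text{where}\quad\frac z{e^z-1}=\sum_l\omega_lz^l\quad\text{and}\quad\sum_l|\omega_l|<2.$$

Since $b\in I_j\subseteq I_{j-1}$, the induction hypothesis bounds every derivative of $\partial_bp$ at $0$ in the variables of $I_j$ by $4(4r)^{j-1}M$. For $i_1\in I_j$, the polynomial $\partial_{i_1}p$ is a combination of at most $r$ polynomials $\partial_bp$, with coefficients in $[-1,1]$. This completes the induction. □

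*Proof of Lemma 1.* We first move to base points where the non-decreasing denominators are already large. There we bound the data that determine the poles of $F$ along a line. These data are low-degree polynomials in the base point, so the bounds extend back to the origin.

**Step 1: choice of variables.** Choose disjoint sets $S_1,\dots,S_{H+1}$ of $H$ indices each, in this order. For every $h\notin\mathcal D$, we require $S_l$ to contain an index whose coefficient in $D_h$ is largest among the indices outside $S_1\cup\dots\cup S_{l-1}$. Let $I$ be the set of remaining indices.

Apply Lemma 3 with $r=2H$, where $v_i$ lists the coefficients of $x_i$ in all the $A_h$ and $D_h$. Put $I'=I\setminus B$, so that $|I'|\ge n-4H^2$.

For $h\in\mathcal D$, let $-d_{hi}\le0$ be the coefficient of $x_i$ in $D_h$. Consider the polytope of $x\in[0,1]^{I'}$ satisfying

$$\sum_ix_i=\tfrac12|I'|,\qquad\sum_id_{hi}x_i=\tfrac12\sum_{i\in I'}d_{hi}\quad(h\in\mathcal D).$$

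It is non-empty, and a vertex has at most $H+1$ fractional coordinates. Let $J$ be the set of coordinates equal to $1$ at a vertex. Then

$$|J|\ge\frac{|I'|}2-H-1\ge\frac n4,\qquad\sum_{i\in J}d_{hi}\le\frac12\sum_{i\in I'}d_{hi}. \tag{3}$$

These choices use only $\mathcal D$ and the linear parts.

Now rescale each pair $(A_h,D_h)$ so that $D_h(0)=1$. Define

$$Q=\prod_{h\in\mathcal D}D_h,\qquad R=\prod_{h\notin\mathcal D}D_h,\qquad G=\sum_{h\notin\mathcal D}\frac{A_h}{D_h},\qquad U=QF,\qquad P=QR\,(F+G).$$

Both $U$ and $P$ are polynomials of degree at most $H$ in the affine functions $A_h,D_h$. On the cube, $0<Q\le1$, and hence $|P|\le R$.

Fix $\xi\in\{0,1\}^J$. For $y\in\{0,1\}^{H+1}$, write $\hat y=\sum_ly_l\mathbb 1_{S_l}$. We work on the lines $\hat y+s\xi$, with $s\in\mathbb C$.

**Step 2: a bound when $y\ne0$.** For $h\notin\mathcal D$, the support of $\hat y$ contains an index whose coefficient in $D_h$ is at least that of every index of $I$. Hence $D_h(\hat y+z)\le(1+|B|)D_h(\hat y)\le nD_h(\hat y)$ for $z\in\{0,1\}^B$. This gives $|P(\hat y+z)|\le n^HR(\hat y)$.

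Apply Lemma 3 to $x\mapsto P(\hat y+x)$. By Taylor's formula and $8H\le n$,

$$|P(\hat y+s\xi)|\le(8H)^Hn^HR(\hat y)\sum_{l\le H}\frac{(n|s|)^l}{l!}\le n^{3H}R(\hat y)(1+|s|)^H.$$

If $\operatorname{Re}s\ge0$, then $|R(\hat y+s\xi)|\ge R(\hat y)$, because the factors of $R$ have non-negative coefficients. So $g_y(s)=(P/R)(\hat y+s\xi)$ is holomorphic on this half-plane, and

$$|g_y(s)|\le n^{3H}(1+|s|)^H. \tag{4}$$

**Step 3: return to $y=0$.** For $h\in\mathcal D$, write $D_h(\hat y+s\xi)=D_h(\hat y)-a_hs$, where $a_h\ge0$ does not depend on $y$. Since $D_h(\hat y+\mathbb 1_{I'})>0$, (3) gives $2a_h<D_h(\hat y)$. When $a_h>0$, the root

$$\sigma_h(y)=D_h(\hat y)/a_h$$

is affine in $y$, and satisfies $2<\sigma_h(y)\le\sigma_h(0)$. Write $\sigma_h=\sigma_h(0)$, and number these heads $1,\dots,q$ so that $\sigma_1\le\dots\le\sigma_q$.

For $j\le q$, let $u_j(y)$ be the divided difference of $s\mapsto U(\hat y+s\xi)$ at the nodes $\sigma_1(y),\dots,\sigma_j(y)$, counted with multiplicity. The coefficient of $s^l$ in $U(\hat y+s\xi)$ has degree at most $H-l$ in $y$. The divided difference of $s^l$ is the complete homogeneous symmetric polynomial of degree $l-j+1$ in the nodes, or zero if $l<j-1$. Thus $u_j$ is a polynomial of degree at most $H$ in $y$.

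Let $y\ne0$. On the line, $g_y-U=QG$, and $G$ is holomorphic for $\operatorname{Re}s\ge0$. So $g_y-U$ vanishes at the nodes, with multiplicity. By the mean value theorem for divided differences,

$$u_j(y)=\frac{g_y^{(j-1)}(\zeta)}{(j-1)!}\quad\text{for some }\zeta\in[2,\sigma_j].$$

Cauchy's estimate on the circle of radius $1$ about $\zeta$, together with (4), gives $|u_j(y)|\le n^{3H}(2\sigma_j)^H$.

The alternating sum of a polynomial of degree at most $H$ over $\{0,1\}^{H+1}$ is zero. Consequently,

$$|u_j(0)|\le2^{H+1}n^{3H}(2\sigma_j)^H\le n^{4H}\sigma_j^H. \tag{5}$$

**Step 4: decay of the Taylor coefficients.** We have $Q(s\xi)=\prod_{h\le q}(1-s/\sigma_h)$. Dividing Newton's interpolation formula for $U(s\xi)$ by this product gives

$$F(s\xi)=p_\xi(s)+\sum_{j=1}^qu_j(0)\prod_{h<j}(-\sigma_h)\prod_{h=j}^q\frac1{1-s/\sigma_h},\qquad\deg p_\xi\le H.$$

The coefficient of $s^l$ in the last product is at most $\binom{l+H-1}{l}\sigma_j^{-l}\le4^H(4/3)^l\sigma_j^{-l}$. Also $\prod_{h<j}\sigma_h\le\sigma_j^H$. By (5), for $l>2H$ the coefficient of $s^l$ in $F(s\xi)$ has absolute value at most

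$$\sum_{j\le q}n^{4H}4^H(4/3)^l\sigma_j^{2H-l}\le H\,16^Hn^{4H}(2/3)^l.$$

This coefficient is the homogeneous degree-$l$ Taylor term of $F$, evaluated at $\xi$. The series converges to $F(\xi)$ at $s=1$, since all its poles exceed $2$. Summing over $l>K$ bounds the error by $2H\,16^Hn^{4H}(2/3)^K\le n^{6H}(2/3)^K$. □

**Dual polynomials.** Let $M\ge1$, $0<\delta<1/2$ and $K=\deg(M,\delta)-1$. Linear programming duality gives a function on $\{0,\dots,M\}$ that has $\ell^1$ norm $1$, exceeds $\delta$ at $0$, and is orthogonal to polynomials of degree at most $K$. On any cube of dimension at least $M$, spread its value at $j$ uniformly over the points of Hamming weight $j$. By symmetrization, the resulting function $\varphi$ satisfies

$$\|\varphi\|_1=1,\qquad\varphi(0)>\delta,\qquad\langle\varphi,p\rangle=0\ \text{ whenever }\deg p\le K. \tag{6}$$

It is symmetric and supported on weights at most $M$.

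*Proof of the lower bound in Theorem 1.* Let $T$ store $w$ with leak $\varepsilon<1/4$ and $H$ heads. Clearly $H\ge1$. Fix $\delta\in(\sqrt\varepsilon,1/2)$, and put $M=\lceil n/4\rceil$ and $K=\deg(M,\delta)-1$. Then $K+1\ge c_\varepsilon\sqrt n$. We may assume $n\ge16H^2$ and $K\ge2H$, since otherwise the claim holds.

On the test cube, absorb the constant $f_0(w_k)$ into one numerator. Write $f=F+G$, where $F$ and $G$ collect the heads of the first and second type.

For each fixed $\eta$, Lemma 1 applies to $f(\cdot,\eta)/2$. The linear parts in $\xi$ do not depend on $\eta$, so the same set $J$ works for all $\eta$. With $\varphi$ as in (6) on $\{0,1\}^J$, we obtain

$$|\langle\varphi,F(\cdot,\eta)\rangle|\le2n^{6H}(2/3)^K\quad\text{for every }\eta.$$

Exchanging $\xi$ and $\eta$ gives $J'$ and $\varphi'$, with the same bound on $\langle\varphi',G(\xi,\cdot)\rangle$ for every $\xi$. Since $f$ is within $\varepsilon$ of the indicator of the origin,

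$$0<\delta^2-\varepsilon\le\langle\varphi\otimes\varphi',f\rangle\le4n^{6H}(2/3)^K.$$

Thus $6H\log n\ge K\log(3/2)-C_\varepsilon$. Together with $H\ge1$, this proves the bound. □

## C Proofs of the remaining lower bounds

We use the Gumbel-max identity [6]. If $g_1,\dots,g_k$ are independent standard Gumbel variables, then

$$F_h(t)=\mathbb E\,v_h(i^*,t_{i^*}),\qquad i^*=\arg\max_i\big(\alpha_h(t_i)+\theta_h(i)+g_i\big). \tag{7}$$

Almost surely there are no ties between positions. So a head is an average of *hard heads* with the same token scores and the same values. Write $V_h=\max_{i,a}|v_h(i,a)|$.

*Proof of the lower bound in Theorem 2.* Let $n\ge2$. Take $\varphi$ as in (6) on $\{0,1\}^n$, with $M=\lfloor n/2\rfloor$, and put $\psi=\varphi\otimes\varphi$.

Consider a head of the first type, and fix $\eta$ and the Gumbel variables. Among the $n$ positions controlled by $\xi$, let $S$ be the $K$ positions with the largest $\theta_h(i)+g_i$. If a position of $S$ still carries $a$, it beats each of the other $n-K$ positions, since $\alpha_h(b)\le\alpha_h(a)$. Deleting those $n-K$ positions therefore changes the output of the hard head only when $\xi_i=1$ for all $i\in S$, and then by at most $2V_h$.

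After the deletion, the output depends on only $K$ variables, so it is orthogonal to $\varphi$. The exceptional event has $|\varphi|$-mass at most $2^{-K}$, because $|\varphi|$ is symmetric and supported on weights at most $n/2$. Averaging with (7) and summing over $\eta$ gives $|\langle\psi,F_h\rangle|\le2^{1-K}V_h$. Heads of the second type are symmetric, and $\psi$ annihilates constants. Hence every AoT satisfies

$$|\langle\psi,f\rangle|\le2^{1-K}\|T\|. \tag{8}$$

Suppose that $T$ has leak $\varepsilon$. For $\log5\le L'\le\min(L,n)$, take $\delta=1.1\,e^{-L'/2}\le0.492$. Then $\langle\psi,f\rangle\ge\delta^2-\varepsilon\ge e^{-L'}/5$. The approximate degree bounds give $K+1\ge c_1\sqrt{nL'}$ for an absolute $c_1\in(0,1]$. So (8) yields

$$\log\|T\|\ge\tfrac12c_1\sqrt{nL'}-L'-3.$$

If $c_1^2n/16\ge\log5$, choose $L'=\min(L,c_1^2n/16)$. The right side is then at least $\frac14c_1\sqrt{nL'}-3$, as required. For the finitely many remaining values of $n$, comparing $w$ with another point of the test cube gives $\|T\|\ge(1-2\varepsilon)/2\ge3/10$, which suffices. □

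*Proof of Corollary 1.* Take $\delta=9/20$ above, and $\nu=|\psi|$. If $\|T\|\le2^K/20$, then (8) gives

$$\mathbb E_\nu\big|f(t)-\mathbb 1[t=w]\big|\ge\delta^2-\tfrac1{10}\ge\tfrac1{10}.$$

The set $\{o,o'\}$ has probability at least $2/N$ under each $\pi(\cdot|t)$. By the chain rule, the divergence at $t$ is at least $2/N$ times the divergence between the Bernoulli laws with log-odds $\mathbb 1[t=w]$ and $f(t)$. The latter is convex in $f(t)$ and vanishes only at $\mathbb 1[t=w]$. It is therefore at least $c\,(|f(t)-\mathbb 1[t=w]|-1/20)$. Integrating against $\gamma\nu$ and using $K+1\ge c\sqrt n$ proves the claim. □

*Proof of the lower bounds in Theorem 3.* There are $\mu$ disjoint pairs of positions in $[k-1]$ such that each pair carries two different tokens. If one token fills at least half of the positions, pair every other position with one of its occurrences. Otherwise, sort the positions by token and pair the $j$-th with the $(j+\lceil(k-1)/2\rceil)$-th.

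For $z\in\{0,1\}^{2\mu}$, let $z_i=1$ mean that $w_i$ is replaced by the token that its partner carries in $w$. For every head and every pair, at least one of the two replacements does not increase the score. So each head has at least $\mu$ *non-increasing* variables.

**Value norm.** Put $\chi(z)=(-1/2)^{|z|}$. Split a hard head according to the winning position and the token it carries. There are at most $4\mu+1$ cases, since only one of the fixed positions can win. Each case is a product set $\prod_jZ_j$ with $Z_j\subseteq\{0,1\}$.

The factor $\sum_{z_j\in Z_j}(-1/2)^{z_j}$ equals $1$ when $Z_j=\{0\}$, and has absolute value at most $1/2$ otherwise. A non-increasing variable other than the winner cannot have $Z_j=\{0\}$, since lowering a losing score keeps it losing. By (7),

$$|\langle\chi,F_h\rangle|\le(4\mu+1)\,2^{1-\mu}V_h.$$

Also $\langle\chi,1\rangle=4^{-\mu}$, and $|f_0(w_k)|\le\|T\|+\varepsilon$ when the leak is $\varepsilon$. It follows that

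$$1-\varepsilon\|\chi\|_1\le\langle\chi,f\rangle\le(8\mu+3)\,2^{-\mu}\|T\|+\varepsilon.$$

Letting $\varepsilon\to0$ gives the bound on $\mathsf W_0$.

**Number of heads.** Take a sequence of $H$-head AoTs with bounded value norm and vanishing leak. On the cube, write $F_h=A_h/D_h$, with $A_h$ affine and $D_h=1+\sum_i\gamma_{hi}z_i$. Positivity gives $\gamma_{hi}>-1$. Pass to a subsequence along which $f_0(w_k)$ converges, each $F_h$ converges to some $\bar F_h$, and each $\gamma_{hi}$ converges to some $\bar\gamma_{hi}\in[-1,\infty]$. Put

$$S_h=\{i:\bar\gamma_{hi}=\infty\},\qquad\bar D_h=1+\sum_{i\notin S_h}\bar\gamma_{hi}z_i.$$

Non-increasing variables lie outside $S_h$, so $|S_h|\le\mu$.

Since $F_h$ is bounded, the constant term of $A_h$ and its coefficients outside $S_h$ stay bounded. If $z$ vanishes on $S_h$, then $\bar D_h\bar F_h$ is a limit of affine functions of the other variables. If $z$ does not vanish on $S_h$, then $D_h(z)\to\infty$, and $\bar F_h$ does not depend on the other variables. In both cases, $\bar D_h\bar F_h$ is affine once the variables of $S_h$ are fixed. Its degree on the cube is thus at most $\mu+1$.

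Multiply the limiting identity

$$\lim f_0(w_k)+\sum_h\bar F_h(z)=\prod_{i=1}^{2\mu}(1-z_i)$$

by $\prod_h\bar D_h$, which equals $1$ at the origin. The right side is unchanged on the cube and has degree $2\mu$. The left side has degree at most $\mu+H$. Hence $H\ge\mu$. When only two tokens occur, $\mu=m=n$, which gives the last statement of the theorem. □
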